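# Every Fixed Order Is Slow: The Complexity of Nonconvex Federated Optimization with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cyclic client participation, the $N$ clients of a federated system take turns in an order that is chosen once and then repeated. With a random order, this is the single-shuffle scheme of finite-sum optimization. This paper determines the cost of such a schedule, up to logarithmic factors, for smooth nonconvex empirical risk minimization and pairwise AUC maximization.

First, we show that the best dimension-free guarantee on the squared gradient norm after $E$ cycles is
$$\widetilde\Theta\left(\frac{L\Delta}{E+N^{1/3}E^{2/3}}\right).$$
The lower bound holds for all randomized algorithms, for any fixed number of local steps, and for all orders simultaneously. Once $E\ge N$, no method improves on gradient descent by more than a factor $O(\log^2N)$.

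Second, we show that this remains true for nearly identical clients. On such instances, every fixed order needs $\Omega(N/\log^2N)$ times as many rounds as SGD with independent sampling.

The proofs construct a smooth objective that learns the order from the iterates of the algorithm minimizing it.

## 1 Introduction

Federated learning trains a shared model on data that remain with the clients. Its theory usually lets the server sample clients afresh in every round. Deployed systems often follow a repeating schedule instead, because availability is periodic and because limiting participation helps privacy (Eichner et al., 2019; Kairouz et al., 2021; Cho et al., 2023). The same pattern arises whenever a dataset is shuffled once and then read many times.

Vangapally et al. (2026) studied this setting for AUC maximization, where the objective couples the positive examples $\mathcal D_1^i$ and negative examples $\mathcal D_2^j$ of different clients:
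$$F(w)=\frac1{N^2}\sum_{i,j=1}^N f_{ij}(w),\qquad f_{ij}(w)=\mathbb E_{z\in\mathcal D_1^i}\mathbb E_{z'\in\mathcal D_2^j}\,\psi\big(h(w;z),h(w;z')\big).\tag{1}$$
Here $h$ is a score and $\psi$ is a surrogate loss. Empirical risk minimization (ERM) is the case $f_{ij}=f_i$. Their bounds recover the dependence on accuracy of earlier full-participation methods, but every communication bound is multiplied by the length of the cycle. They leave the optimal rates open.

If the objective is designed after the order is known, it can keep useful information away from the clients who come next. A random order appears to prevent this, since each client is then a uniform sample. We show that this protection wears out as the order is reused, and we determine how quickly.

Our contributions are as follows.

**A Lower Bound for All Orders.** Let $T=L\Delta/\epsilon^2$. Under a fixed order, finding an $\epsilon$-stationary point takes $\widetilde\Omega(\min\{T,\,T^{3/2}/\sqrt N\})$ cycles. A server that chooses clients freely solves ERM in the equivalent of $O(1+T/\sqrt N)$ cycles.

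**A Separation for Nearly Identical Clients.** For $T\gtrsim N\log^2N$, the lower bound holds even if every client gradient is everywhere within $O(\epsilon)$ of the global gradient. Almost the entire cycle length is then lost relative to independent sampling.

**A Matching Algorithm.** A variance-reduced method attains the lower bound up to logarithms for every pairwise objective with smooth $f_{ij}$. Both bounds extend to orders that are redrawn every $P$ cycles.

## 2 Related Work

Our results connect federated participation models with the complexity of finite sums.

### 2.1 Client Participation in Federated Learning

Wang and Ji (2022), Cho et al. (2023) and Crawshaw and Liu (2024) give upper bounds for ERM under cyclic or periodic participation. Guo et al. (2023) treat pairwise objectives under full or random participation, and Vangapally et al. (2026) obtain $O(K/\epsilon^3)$ rounds with $K$ cyclic groups. These results do not show whether the dependence on the cycle length is necessary.

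### 2.2 Finite-Sum Optimization

**Unrestricted Access.** Recursive gradient estimators (Nguyen et al., 2017) achieve $O(N+\sqrt N\,T)$ queries (Fang et al., 2018; Li et al., 2021). Peng et al. (2026) proved this optimal for individually smooth components. To our knowledge, theirs is the strongest earlier bound that applies to all algorithms under a random order. Deterministic algorithms gain nothing from the finite-sum structure (Emmenegger et al., 2022), but that argument adapts the instance to the access sequence.

**Shuffling.** Upper bounds for shuffled SGD include Mishchenko et al. (2020) and Lu et al. (2022), whose single-shuffle analysis depends on the dimension. Shuffled variance-reduced methods achieve $O(NT)$ queries (e.g., Medyakov et al., 2025). The lower bounds of Safran and Shamir (2020) and Cha et al. (2023) concern SGD-type updates.

**Ideas We Use.** Identifying the holders of keys from their use, and then revoking them, is traitor tracing (Chor et al., 1994; Fiat and Tassa, 2001). Related attacks limit adaptive reuse of a sample (Hardt and Ullman, 2014). Objectives whose iterates record the sample appear in generalization lower bounds (Amir et al., 2021). We also use weighted majority (Littlestone and Warmuth, 1994), and chains hidden by random rotations (Carmon et al., 2020; Arjevani et al., 2023). The new ingredient is a smooth objective that forces every algorithm to carry out the tracing in order to reach a stationary point.

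## 3 Preliminaries and Notations

A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $a_\pm=\max\{\pm a,0\}$, and $\bar p$ for the sum of the entries of a vector $p$. The letters $c,C$ denote positive universal constants. Throughout, $N\ge2$, and tildes hide powers of $\log N$.

**Assumption 3.1.** (i) Every $f_{ij}$ is $L$-smooth. (ii) $F(0)-\inf F\le\Delta$.

A *schedule* activates one client per round. It consists of $E$ *cycles*, each a permutation of $[N]$. It has *lifetime* $P\le E$ if cycles $1,\dots,P$ share one order, cycles $P+1,\dots,2P$ share one order, and so on. A fixed order is the case $P=E$.

An *algorithm* is any measurable randomized rule that makes at most $I$ adaptive queries to the active client in each round and finally outputs $\hat w$. It may know the whole schedule and remember all answers. For ERM, a query returns $f_i(w)$ and $\nabla f_i(w)$. For AUC, it returns the scores and score gradients of the client's examples.

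This model can simulate the grouped protocol of Cho et al. (2023) and Vangapally et al. (2026): list the clients group by group and ignore those not sampled. A lower bound of $E$ cycles therefore gives a lower bound of $KE$ rounds with $K$ groups.

## 4 Lower Bounds

We first describe a game in which an examiner learns the order from the clients that a player names.

A *$k$-challenge of width $s$* is a list of disjoint *classes* $\mathcal U_1,\dots,\mathcal U_s\subseteq[N]$, each of size at least $N/(k\sqrt s)$. An *answer* is a subset of their union that meets at least $s/4$ classes. A *strategy of length $m$* issues $m$ challenges, each determined by the preceding answers. The resulting answers $(B_1,\dots,B_m)$ form a *play*.

A schedule *realizes* a play if there are rounds $r_0\le\dots\le r_m$ such that every member of $B_t$ is active at some round in $[r_{t-1},r_t]$. The strategy sees neither the schedule nor these rounds.

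**Lemma 4.1.** *Let $k=12\max\{1,N/P\}^{1/3}$. There is a strategy of $k$-challenges with length at most $CE$ such that no schedule with $E$ cycles and lifetime $P$ realizes any of its plays. If $P\ge N$, all its challenges have width one.*

The main step turns any strategy into an optimization problem.

**Lemma 4.2.** *Fix $E,I,L,\Delta$ and a strategy of $k$-challenges with length $m$, where $k\ge1$. There is a random finite-dimensional ERM instance satisfying Assumption 3.1 with the following property. For every algorithm, with probability at least $0.9$,*
$$\|\nabla F(\hat w)\|^2\ge\frac{cL\Delta}{m\log N\,(k+\log N)}$$
*holds simultaneously for all schedules with $E$ cycles that realize no play.*

The difficulty is that clients must largely agree on a descent direction for $\nabla F$ to be large. A direction on which they agree does not identify any of them. We therefore give each client a vector with a common part and a private part, and arrange that queries never separate the two. Over $O(\log N)$ successive stages, the objective shrinks the common part to zero. What remains is a list of names, which selects the next challenge.

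Combining the two lemmas gives the main result.

**Theorem 4.3.** *Fix $N\ge2$, $1\le P\le E$, $I\ge1$ and $L,\Delta>0$. There is a random finite-dimensional instance satisfying Assumption 3.1 such that, for every algorithm, with probability at least $0.9$,*
$$\|\nabla F(\hat w)\|^2\ge\frac{cL\Delta}{E\log N\,\big((N/P)^{1/3}+\log N\big)}$$
*simultaneously for all schedules with $E$ cycles and lifetime $P$. The instance can be taken to be either an ERM problem or an AUC problem with the squared surrogate.*

**Remark. Choice of Order:** The order may be random, learned during the first cycle, or supplied by someone who knows the objective. **Local Work:** The number of local queries $I$ affects only the dimension.

Analyses of federated methods often assume bounded heterogeneity. Even a very strong version of that assumption does not remove the obstruction.

**Theorem 4.4.** *Let $P=E\ge N$ and $\epsilon^2=cL\Delta/(E\log^2N)$. The instance in Theorem 4.3 can be chosen so that its conclusion reads $\|\nabla F(\hat w)\|\ge\epsilon$ and*
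$$\|\nabla f_i(w)-\nabla F(w)\|\le C\epsilon\qquad\text{for all }i\text{ and }w.$$

**Remark. Comparison to Independent Sampling:** On these instances, SGD with independent sampling finds an $\epsilon$-stationary point in $O(L\Delta/\epsilon^2)=O(E\log^2N)$ rounds (Ghadimi and Lan, 2013). Under a fixed order, $NE$ rounds do not suffice for any algorithm.

## 5 Matching Algorithm for the Pairwise Objective

The lower bound suggests that a client should be treated as *spent* once it has individually influenced the iterates. Algorithm 1 combines the recursive estimator of Nguyen et al. (2017) with sampling that does not reuse clients across stages, as in the without-replacement SVRG of Shamir (2016). Full gradients do not depend on the order, so they spend no clients.

**Algorithm 1: Variance Reduction with Unspent Clients**

Set $J=\max\{1,\lfloor\frac12(N/P)^{1/3}\rfloor\}$ and $\eta=1/(3L)$. Every $P$ cycles, draw an independent uniform order and mark all positions unspent. Starting at $0$, run $\lfloor E/2\rfloor$ stages of two cycles each.

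1. In the first cycle, compute $g_0=\nabla F(w_0)$ and set $w_1=w_0-\eta g_0$.
2. In the second cycle, do the following for $t=1,\dots,J-1$. Take the next $2J$ unspent positions, mark them spent, and group their clients into $J$ consecutive pairs. Set
$$g_t=g_{t-1}+\frac1J\sum_{(i,j)}\big(\nabla f_{ij}(w_t)-\nabla f_{ij}(w_{t-1})\big),\qquad w_{t+1}=w_t-\eta g_t.$$
3. Start the next stage at $w_J$.

Output a uniformly random $w_t$, $0\le t<J$, from a uniformly random stage.

**Theorem 5.1.** *Under Assumption 3.1, for $E\ge2$, Algorithm 1 uses at most two queries per round and satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{72L\Delta}{E\max\{1,N/P\}^{1/3}}.$$

**Remark. Optimality:** Theorems 4.3 and 5.1 match within $O(\log^2N)$, and within $O(\log N)$ when $P\le N/\log^3N$. Taking $P=E$, the optimal number of cycles under a fixed order is
$$\widetilde\Theta\left(1+\min\left\{\frac{L\Delta}{\epsilon^2},\ \frac{(L\Delta)^{3/2}}{\sqrt N\,\epsilon^3}\right\}\right).$$

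**Message Size:** For ERM, or for the squared surrogate, a client needs to send only a constant number of vectors and scalars per round.

## 6 Conclusion

A random order is a finite resource in nonconvex optimization. If it is kept for $P$ cycles, each cycle is worth $\widetilde\Theta(1+(N/P)^{1/3})$ gradient steps. If it is kept indefinitely, gradient descent is optimal up to logarithms, even for nearly identical clients. In that regime, the cycle-length factor in existing communication bounds is necessary.

## 7 Limitations and Future Work

First, a logarithmic gap remains. Second, our instances have at least exponential dimension, so they rule out dimension-free guarantees but leave moderate dimensions open. Third, the AUC instance uses a constructed score function rather than a standard architecture. Fourth, Algorithm 1 uses exact local gradients, and general surrogates may require per-example messages. Finally, we do not treat the Polyak–Łojasiewicz condition, or bounded heterogeneity when $E<N$.

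## References

- Ajtai, Komlós and Szemerédi (1983). An $O(n\log n)$ sorting network. *STOC*.
- Amir, Koren and Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cha, Lee and Yun (2023). Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*.
- Cho, Sharma, Joshi, Xu, Kale and Zhang (2023). On the convergence of federated averaging with cyclic client participation. *ICML*.
- Chor, Fiat and Naor (1994). Tracing traitors. *CRYPTO*.
- Crawshaw and Liu (2024). Federated learning under periodic client participation and heterogeneous data. *NeurIPS*.
- Eichner, Koren, McMahan, Srebro and Talwar (2019). Semi-cyclic stochastic gradient descent. *ICML*.
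- Emmenegger, Kyng and Zehmakan (2022). On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*.
- Fang, Li, Lin and Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Fiat and Tassa (2001). Dynamic traitor tracing. *J. Cryptology*.
- Ghadimi and Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Guo, Jin, Luo and Yang (2023). FeDXL: Provable federated learning for deep X-risk optimization. *ICML*.
- Hardt and Ullman (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Kairouz, McMahan, Song, Thakkar, Thakurta and Xu (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
- Li, Bao, Zhang and Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
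- Littlestone and Warmuth (1994). The weighted majority algorithm. *Inform. Comput.*
- Lu, Meng and De Sa (2022). A general analysis of example-selection for stochastic gradient descent. *ICLR*.
- Medyakov, Molodtsov, Chezhegov, Rebrikov and Beznosikov (2025). Variance reduction methods do not need to compute full gradients. arXiv:2502.14648.
- Mishchenko, Khaled and Richtárik (2020). Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.
- Nguyen, Liu, Scheinberg and Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng, Tang and Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Safran and Shamir (2020). How good is SGD with random shuffling? *COLT*.
- Shamir (2016). Without-replacement sampling for stochastic gradient methods. *NeurIPS*.
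- Vangapally, Wu, Chen and Guo (2026). Communication-efficient federated AUC maximization with cyclic client participation. *TMLR*; arXiv:2601.01649.
- Wang and Ji (2022). A unified analysis of federated learning with arbitrary client participation. *NeurIPS*.

## Appendix A: Analysis of the Game

**Proof of Lemma 4.1.** It suffices to give a strategy of length $O(P)$ with no play realizable within $P$ cycles of one order. To see this, concatenate $\lceil E/P\rceil$ copies. In a realization, each copy must end in a later lifetime than the one in which it starts. This is impossible, since there are only $\lceil E/P\rceil$ lifetimes.

The strategy has two phases.

*Phase 1: forming teams.* We form $n=O(P)$ disjoint teams of equal size. If $N<2^{15}P$, the teams are the $N$ singletons, and no challenge is issued.

Otherwise, put $n=8P$, $q=\lceil(N/P)^{2/3}\rceil$ and $s=4q$. Then $nq\le N/2$. Issue $n$ challenges, each with $s$ classes of size $\lfloor N/(2s)\rfloor$ that avoid all earlier teams. From each answer, select $q$ clients as a new team. These are $k$-challenges because $\lfloor N/(2s)\rfloor\ge N/(4s)$ and $4\sqrt s\le k$.

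A *hypothesis* is a map $\theta$ from teams to $\{1,2,*\}$ that takes each of the values $1$ and $2$ at least $n/4$ times.

Suppose a play is realized within $P$ cycles of one order. Cut this order into a prefix, called side 1, and a suffix, called side 2. The side of the active client changes fewer than $2P$ times. Let $\theta^\star$ assign to each team its side, or $*$ if it has members on both sides.

We claim that some cut makes $\theta^\star$ a hypothesis. For singletons, cut in the middle. Otherwise, move the cut until exactly $n/2$ teams lie wholly on side 1. This is possible because the teams are disjoint. A team with value $*$ contains a change of side within its time interval $[r_{t-1},r_t]$, and different teams require different changes. Thus at most $2P=n/4$ teams have value $*$, proving the claim.

*Phase 2: weighted majority.* Give every hypothesis weight one and current side 1. A team is *far* for $\theta$ if $\theta$ places it on the side opposite to its current side.

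At least a quarter of the teams are far for each hypothesis. By averaging, at least $n/7$ teams are each far for at least one eighth of the total weight. Issue the width-one challenge formed by the union of these teams. Its size is at least $N/7$ for singletons and at least $nq/7\ge N(P/N)^{1/3}$ otherwise, so it is a $k$-challenge.

Select one client from the answer. For every hypothesis that regards its team as far, halve the weight and switch the current side. This multiplies the total weight by at most $15/16$.

The selected clients are active at nondecreasing rounds. Hence $\theta^\star$ switches sides at most $2P$ times. After $m_2$ challenges,
$$2^{-2P}\le3^n(15/16)^{m_2}.$$
This is false for $m_2=24(n+P)$. The total length is $O(P)$, as required. ∎

## Appendix B: Analysis of the Hard Instance

### B.1 Auxiliary Lemmas

A *block* is a Euclidean space with a basis of *keys* $e_\ell$, indexed by a finite set of labels, satisfying
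$$\langle e_\ell,e_{\ell'}\rangle=\mathbb 1[\ell=\ell']+\alpha,\qquad\alpha\in[0,1].$$
Write $Gp=\sum_\ell p_\ell e_\ell$, so that $\|Gp\|^2=\|p\|^2+\alpha\bar p^2$. Let $\mathcal K=\{Gp:p\ge0\}$, and let $x^+$ and $x^-$ be the projections of $x$ and $-x$ onto $\mathcal K$. The functions $\frac12\|x^\pm\|^2$ are 1-smooth with gradients $\pm x^\pm$. For $y,y'\in\mathcal K$,
$$-\|x^-\|\|y\|\le\langle x,y\rangle\le\|x^+\|\|y\|,\qquad\|y+y'\|\ge\|y\|.\tag{2}$$
The last inequality holds because keys have nonnegative inner products. We use the same notation for orthogonal sums of blocks. A function is called *homogeneous* if it is positively homogeneous of degree two.

Define $\chi(a,y)=a^2y/\sqrt{a^2+y^2}$ for $a>0$, and $\chi(a,y)=0$ otherwise.

**Lemma B.1.** *The function $\chi$ is homogeneous and $C$-smooth. Moreover,*
$$\chi\le a_+y_+,\quad|\chi|\le a_+^2,\quad(a_+-|y|)_+\le\partial_y\chi\le a_+,\quad|\partial_a\chi|\le2a_+,\quad\partial_a\chi\ge-2y_-.$$

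*Proof.* For $a>0$,
$$\partial_y\chi=\frac{a^4}{(a^2+y^2)^{3/2}},\qquad\partial_a\chi=\frac{ay(a^2+2y^2)}{(a^2+y^2)^{3/2}}.$$
The inequalities follow, using $(1+t^2)^{-3/2}\ge1-|t|$. The Hessian is bounded by homogeneity, and the gradient tends to zero as $a\downarrow0$. ∎

To limit the size of a block, define
$$\operatorname{cap}(x,u)=\max_{y\in\mathcal K,\ \|y\|\le\nu}\Big\{\langle x,y\rangle-u\nu-\tfrac12\|y\|^2-\tfrac12\nu^2\Big\}.$$

**Lemma B.2.** *The cap is homogeneous and 1-smooth, and depends on $x$ only through $\|x^+\|$. Its gradient is $(y,-\nu)$, where $(y,\nu)$ is the maximizer. Its value and gradient vanish when $\|x^+\|\le u$. Also, $\operatorname{cap}(x,u)\ge\|x^+\|^2/8-u_+^2/4$.*

*Proof.* Up to the sign of $u$, the cap is the conjugate of a 1-strongly convex function. This gives smoothness and the gradient. By (2), the optimal $y$ is a nonnegative multiple of $x^+$, and the maximizer is zero when $\|x^+\|\le u$. Taking $\|y\|=\nu=(\|x^+\|-u_+)_+/2$ gives a value of at least $(\|x^+\|-u_+)_+^2/4$, which implies the last bound. ∎

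We connect an input $x$ to an output block $x'$ by two kinds of *gates*.

A *copy gate* joins two blocks that have the same labels and satisfy $\alpha'\le\alpha$ and $\frac12\|Gp\|^2\le\|G'p\|^2$ for all $p$. Its value is
$$\max_{0\le p'\le p}\Big\{\langle x,Gp\rangle+\langle x',G'p'\rangle-\tfrac12\|Gp\|^2-\tfrac\alpha2\bar p^2-\tfrac12\|G'(p-p')\|^2\Big\}.\tag{3}$$

An *AND gate* has two input blocks, $x=(x_1,x_2)$. Its output labels are the pairs of input labels, and all three blocks have $\alpha=0$. Its value is
$$\sum_{\ell}\chi(\mu_\ell,x'_\ell),\qquad\mu=\frac{x_1^+\otimes x_2^+}{\|x^+\|},\tag{4}$$
with $\mu=0$ if $x^+=0$.

The *input strength* $\varrho$ is $\|x^+\|$ for a copy gate and $\min\{\|x_1^+\|,\|x_2^+\|\}$ for an AND gate.

**Lemma B.3.** *Each gate is homogeneous, $C$-smooth, and at most $\|x^+\|^2+\|x'^+\|^2$. Its gradient in $x'$ lies in the output cone and has norm at least*
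$$\varrho/3-2\|x'^+\|-2\|x'^-\|.\tag{5}$$
*The gradient of a copy gate in $x$ lies in the input cone. The same holds for an AND gate after adding $3x^+$.*

*Proof.* Homogeneity is immediate.

*Copy gate.* Put $q=p-p'$. Since $\|Gp\|^2+\|G'p'\|^2\le3(\|Gp\|^2+\|G'q\|^2)$, the objective in (3) is $\frac13$-strongly concave in $(Gp,G'p')$. The gate is therefore 3-smooth, with gradient $(Gp,G'p')$ at the maximizer. The upper bound follows from (2) and $\|G'p'\|\le\|Gp\|$.

Optimality in the direction $(0,q)$ gives $\langle x',G'q\rangle+\|G'q\|^2\le0$. Hence $\|G'q\|\le\|x'^-\|$. Optimality in the direction $(G^{-1}x^+,0)$ gives $\|x^+\|\le2\|Gp\|+\|G'q\|$. Substituting these into $\|G'p'\|\ge\|Gp\|/\sqrt2-\|G'q\|$ proves (5).

*AND gate.* We have $\varrho/\sqrt2\le\|\mu\|\le\|x^+\|/2$. By Lemma B.1, the value is at most $\|\mu\|\|x'^+\|$. The output gradient is nonnegative and within $\|x'\|$ of $\mu$. This proves the upper bound and (5).

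For an input coordinate $x_\ell>0$, differentiating $\mu$ and using $|\partial_a\chi|\le2a_+$ bounds the absolute partial derivative by
$$2x_\ell+2x_\ell\|\mu\|^2/\|x^+\|^2\le3x_\ell.$$
For $x_\ell<0$ the derivative is zero. This proves the claim about the input gradient. It also shows that the gradient extends continuously across the coordinate hyperplanes.

Between these hyperplanes, either $\mu$ vanishes identically, or its derivatives along a unit direction satisfy $\|\dot\mu\|\le C$ and $\|\ddot\mu\|\le C/\|x^+\|$. The second derivative of (4) is thus at most $C(\|\dot\mu\|^2+1)+2\|\mu\|\|\ddot\mu\|\le C$ in absolute value. ∎

### B.2 Construction

We use the following theorem of Ajtai et al. (1983): for every $s$, there is a network of $O(s\log s)$ comparators that sorts any $s$ numbers. We sort in decreasing order. On bits, a comparator outputs the OR and the AND of its inputs.

Fix a strategy. We build a tree with layers $0,\dots,m$, in which each node determines a partial play. Consider a node $v$ in a layer below $m$, with next challenge $\mathcal U_1,\dots,\mathcal U_s$. Put $\beta_v=s^{-1/2}$ and create the following blocks. Every label carries a nonempty *client set*.

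1. **Tracing.** For each class $\mathcal U_j$, create a chain of blocks with label set $\mathcal U_j$ and parameters $\alpha=1,\frac12,\dots,2^{-\lceil\log_2N\rceil},0$. Join consecutive blocks by copy gates. The condition for the last gate holds because $\bar p^2\le N\|p\|^2$. Label $i$ has client set $\{i\}$. The first block is an *entry block*, and its keys are denoted $e_{v,i}$.
2. **Sorting.** Feed the last blocks of the $s$ chains into the sorting network. Each comparator creates two blocks with $\alpha=0$. Its OR block is the output of a copy gate from the orthogonal sum of its two inputs, and inherits their client sets. Its AND block is the output of an AND gate, and a pair of labels carries the union of their client sets.
3. **Branching.** Apply a copy gate from the orthogonal sum of the network outputs $\lceil s/4\rceil,\dots,s$ to a new *child block* with $\alpha=0$. Its labels are the children of $v$.

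The client set of each child is an answer to the challenge. Indeed, take a label of output $j$, and feed the Boolean network the indicator of the classes that its client set meets. By induction over comparators, output $j$ equals one. So at least $j$ classes are met. We append this answer to the play of $v$.

Call the blocks in steps 1 and 2 the *inner blocks* of $v$. There are at most $\lambda s$ of them, where $\lambda=C\log N\ge1$.

Let $\mathcal X$ be the orthogonal sum of all blocks. Each non-root node $v$ has a coordinate $x_v$. For the root, $x_v$ denotes the constant 1. Write $a_v=(x_v)_+$, let $x_{[t]}$ collect the node coordinates of layer $t$, and set $A_t=\|x_{[t]}^+\|^2$. Thus $A_0=1$. Define
$$\begin{aligned}
\mathcal G(x)&=2\|x^+\|^2+\text{the sum of all gates},\\
\mathcal R(x)&=2\|x^-\|^2+\Lambda\sum_v\sum_{b\text{ inner to }v}\operatorname{cap}(x_b,\beta_vx_v)+3\lambda\Lambda\sum_{t=1}^m\operatorname{cap}(x_{[t]},1),\\
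\mathcal L_i(x)&=\sum_v\ \sum_{\text{classes }\mathcal U\ni i\text{ of }v}\frac{N\beta_v}{k|\mathcal U|}\,\chi\big(x_v,\langle e_{v,i},x\rangle\big),\\
f_i^0&=(\mathcal R-\mathcal G)/k-\mathcal L_i,\qquad F^0=\frac1N\sum_if_i^0.
\end{aligned}$$
The universal constant $\Lambda$ is chosen below. By the definition of a $k$-challenge, the weights in $\mathcal L_i$ are at most one. Their average satisfies
$$\frac kN\sum_i\mathcal L_i=\sum_v\beta_v\sum_{\mathcal U\text{ of }v}\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\chi\big(x_v,\langle e_{v,i},x\rangle\big).\tag{6}$$

### B.3 Lemmas

**Lemma B.4.** *Each $f_i^0$ is $C(1+\lambda/k)$-smooth. For a suitable $\Lambda$, we have $F^0(0)=0$ and*
$$kF^0(x)\ge\|x^+\|^2+\|x^-\|^2-C\lambda m.$$

*Proof.* Each block belongs to at most three gates, so $\mathcal G$ is $C$-smooth. The terms of $\mathcal L_i$ use disjoint variables, so $\mathcal L_i$ is $C$-smooth. A node coordinate enters at most $\lambda s$ inner caps, with coefficient $s^{-1/2}$, so $\mathcal R$ is $C\lambda$-smooth. Every term vanishes at zero.

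By Lemmas B.1 and B.3, (2) and Cauchy–Schwarz, the sum of $\mathcal G$ and (6) is at most $C_1(\|x^+\|^2+1)$ for a universal $C_1$. By Lemma B.2,
$$\begin{aligned}
\mathcal R-2\|x^-\|^2&\ge\frac\Lambda8\sum_{b\text{ inner}}\|x_b^+\|^2-\frac{\lambda\Lambda}4\sum_{t=0}^{m-1}A_t+\frac{3\lambda\Lambda}8\sum_{t=1}^mA_t-\frac{3\lambda\Lambda m}4\\
&\ge\frac\Lambda8\|x^+\|^2-\lambda\Lambda m.
\end{aligned}$$
Take $\Lambda=8(C_1+1)$. ∎

Next, we show that the gradient stays large until the last layer is active.

**Lemma B.5.** *If $A_m<1$, then $\|\nabla F^0(x)\|\ge1/(50k)$.*

*Proof.* Put $g=-k\nabla F^0(x)$, and let $g_{(v)}$ be its restriction to the inner blocks of $v$. For a block $b$, let $\pi_b$ be the gradient in $x_b$ of its incoming gate, or of (6) if $b$ is an entry block. In either case $\pi_b\in\mathcal K_b$.

For an inner block, let $(y_b,\nu_b)$ be the maximizer of its cap. The block feeds at most one AND gate, so Lemma B.3 gives
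$$g_b+\Lambda y_b\in\pi_b+x_b^++4x_b^-+\mathcal K_b.\tag{7}$$
In particular, by (2),
$$4\|x_b^-\|\le\|g_b\|+\Lambda\nu_b.\tag{8}$$

*Step 1: inside a node.* Suppose $a_v>0$. Call an inner block *on* if $\|x_b^+\|\ge\beta_va_v$. Call it *faulty* if it is not on, and either it is an entry block or its incoming gate has input strength at least $\beta_va_v$.

For a faulty block,
$$\|\pi_b\|\ge\beta_va_v/3-2\|x_b^+\|-2\|x_b^-\|.$$
For gate outputs, this is (5). For entry blocks, it follows from $\|Gp\|\ge\bar p$, the bound $\partial_y\chi\ge a_+-|y|$, and $|\langle e_{v,i},x\rangle|\le\sqrt2(\|x_b^+\|+\|x_b^-\|)$.

A faulty block has $y_b=0$. By (7) and (2), each of $\|\pi_b\|$, $\|x_b^+\|$ and $4\|x_b^-\|$ is at most $\|g_b\|$. Consequently $\|g_b\|\ge\beta_va_v/11$.

If at least $s/2$ blocks are faulty, it follows that $\|g_{(v)}\|\ge a_v/22$. Otherwise, more than $s/2$ network outputs are on. This is because a comparator without faults has at least as many on outputs as on inputs, and each fault loses at most one. More than $s/4$ of the on outputs feed the child block. We have shown that
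$$\|g_{(v)}\|\ge a_v/22,\quad\text{or the gate into the child block of $v$ has input strength at least }a_v/2.\tag{9}$$

*Step 2: between layers.* Let $t$ be the first layer with $A_t<1$. Its layer cap has zero gradient. On each child block $b$ in this layer,
$$g_b=\pi_b+4x_b^++4x_b^-+\zeta_b,$$
where $\zeta$ collects the derivatives of (6) and of the inner caps.

Consider a node $u$ in layer $t$. If $t=m$, then $\zeta_u=0$. Otherwise, Lemma B.1, (2) and (8) give
$$\zeta_u\ge\beta_u\sum_{b\text{ entry of }u}\big(\Lambda\nu_b-4\|x_b^-\|\big)\ge-\beta_u\sum_{b\text{ entry of }u}\|g_b\|\ge-\|g_{(u)}\|.$$
Thus $\tilde g=g_{[t]}+\zeta_-$ has norm at most $2\|g\|$, and $\tilde g_b\in\pi_b+4x_b^++4x_b^-+\mathcal K_b$.

In the second case of (9), the calculation of Step 1 now gives $\|\tilde g_b\|\ge a_v/22$ on the child block of $v$. Summing over the nodes of layer $t-1$,
$$5\|g\|^2\ge\|g\|^2+\|\tilde g\|^2\ge A_{t-1}/484\ge1/484.\qquad∎$$

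It remains to control what queries reveal. Let $\omega\in\mathcal X$ have inner product one with every key, and let $0<\tau<1$. Define $f_i^\tau$ from $f_i^0$ as follows. Replace $x$ by $x+\tau\omega$ in $\|x^-\|^2$ and in the second arguments of the caps. Replace $x$ by $x-\tau\omega$ everywhere else. The root coordinate remains 1.

Fix a schedule, and maintain an initially empty set of clients $S_v$ for each node. A key created at $v$ is *open* if its client set is contained in $S_v$. A node is *reached* if it is the root or its key is open. In each round, add the active client to $S_v$ for every reached node $v$, repeating until nothing changes. Let $V_r$ be the span of the open keys after round $r$.

If a node in layer $m$ is reached, its play is realized: take $r_t$ to be the round in which its ancestor in layer $t$ is first reached.

**Lemma B.6.** *Let client $i$ be active in round $r$. If $x\in V_r$, $\xi\perp V_r$ and $\|\xi\|\le\tau/(4N+4)$, then $f_i^\tau(x+\xi)=f_i^\tau(x)$.*

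*Proof.* The perturbation $\xi$ leaves inner products with open keys unchanged. It changes any other key's inner product by less than $\tau/(2N+2)$. In a given block, let $B$ be the set of open labels and $n=|B|$. Then $\alpha n\le N$.

*Projections.* For either sign, write $\pm x_b=Gu$ with $u$ supported on $B$. The projection of $\pm x_b-\tau\omega_b$ is $Gp$, where $p\ge0$ maximizes $\langle Gu-\tau\omega_b,Gp\rangle-\frac12\|Gp\|^2$.

First maximize over vectors supported on $B$. The partial derivative at label $\ell$ is $u_\ell-p_\ell+\delta$, where $\delta=\alpha(\bar u-\bar p)-\tau$. These derivatives are nonpositive on $B$. Summing them gives $\bar u-\bar p\le-n\delta$, and therefore
$$\delta\le-\frac{\tau}{1+\alpha n}\le-\frac\tau{N+1}.$$
Outside $B$, the derivative equals $\delta$ and stays negative after the perturbation. The restricted maximizer is thus a global maximizer both before and after perturbing. All projections in $f_i^\tau$ are unchanged.

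*Copy gates.* The input and output have the same open labels. Write their unshifted vectors as $Gu$ and $G'u'$. Maximize the shifted version of (3) over pairs supported on $B$. Put $q=p-p'$, $Z=\bar u-2\bar p$, and
$$\delta_1=\alpha Z-\alpha'\bar q-\tau,\qquad\delta_2=\alpha Z+\alpha'\bar u'-2\tau.$$
The feasible cone is generated by two directions per label: raising $p_\ell$ alone, and raising both $p_\ell$ and $p'_\ell$. The corresponding derivatives are
$$u_\ell-p_\ell-q_\ell+\delta_1\qquad\text{and}\qquad u_\ell+u'_\ell-p_\ell+\delta_2.$$
They are nonpositive on $B$. Summing and using $\bar q\le\bar p$ yields
$$Z\le-n\delta_1,\qquad\bar u'\le-n\delta_2-Z-\bar p.$$
The first inequality gives $(1+\alpha n)\delta_1\le-\tau$. In particular $\alpha Z\le\alpha'\bar p+\tau$, and hence $(\alpha-\alpha')Z\le\alpha'\bar p+\tau$. The second inequality then gives
$$(1+\alpha'n)\delta_2\le(\alpha-\alpha')Z-\alpha'\bar p-2\tau\le-\tau.$$
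Outside $B$, both derivatives are at most $-\tau/(N+1)$ and stay negative after the perturbation. So the value of the gate is unchanged.

*Remaining terms.* In an AND gate, shifted input coordinates that are not open are negative. Only pairs of open labels contribute, and those pairs are open.

At an unreached node, $x_v+\xi_v-\tau<0$, so its term in $\mathcal L_i$ vanishes. Its inner caps also vanish, since their projections are zero and their second arguments are positive.

At a reached node, $x_v$ is unchanged. The key $e_{v,i}$, if it exists, is open because $i$ is active. Thus these terms are unchanged too. ∎

### B.4 Main Proof of Lemma 4.2 and Theorem 4.3

*Choosing the shift.* In this paragraph, $O(\cdot)$, $c_0$ and $C_0$ may depend on the construction. Let $F^\tau$ be the average of the $f_i^\tau$. Smoothness of the individual terms gives
$$\|\nabla F^\tau-\nabla F^0\|=O(\tau),\qquad|F^\tau(x)-F^0(x)|=O(\tau)(1+\|x\|).$$
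Since the keys form a basis, $\|x^+\|^2+\|x^-\|^2$ is at least a positive multiple of $\|x\|^2$. Put $\gamma=1/(100k)$. By Lemmas B.4 and B.5, we can fix $\tau$ so small that
$$F^\tau(0)-\inf F^\tau\le C\lambda m/k,\qquad\|\nabla F^\tau(x)\|\ge\gamma\ \text{ whenever }\|x_{[m]}\|<1.\tag{10}$$
Every term of $F^\tau$ is a smooth homogeneous function of an affine function of $x$. Euler's identity gives $\langle\nabla F^\tau(x),x\rangle=2F^\tau(x)+O(1+\|x\|)$. Hence, for some $c_0,C_0>0$,
$$\langle\nabla F^\tau(x),x\rangle\ge c_0\|x\|^2-C_0.\tag{11}$$

*Bounding the queries.* Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that equals the identity on $[0,2]$ and is constant on $[3,\infty)$. For large $R$, put $\rho(w)=R\varphi(\|w\|/R)\,w/\|w\|$, with $\rho(0)=0$. Then $\|\rho\|\le3R$, and the derivative of $\rho$ has norm at most one and is $C/R$-Lipschitz.

For a uniformly random linear isometry $Q:\mathcal X\to\mathbb R^d$, define
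$$f_i(w)=f_i^\tau\big(Q^\top\rho(w)\big)+\tfrac12(\|w\|-R)_+^2.$$
The gradient of $f_i^\tau$ grows at most linearly. So for large $R$, the chain rule shows that $f_i$ is $C(1+\lambda/k)$-smooth. The gap bound in (10) is preserved.

Write $x=Q^\top\rho(w)$. We claim that
$$\|x_{[m]}\|<1\quad\Longrightarrow\quad\|\nabla F(w)\|\ge\gamma/2.\tag{12}$$
If $\|w\|\ge R+1$, then (11) shows that the radial derivative is at least $1-C_0/R\ge1/2$.

Otherwise, $\rho$ is the identity near $w$, and $Q^\top\nabla F(w)=\nabla F^\tau(x)+\vartheta x$ with $0\le\vartheta\le1/R$. Suppose this vector has norm below $\gamma/2$. Its inner product with $x$ gives $c_0\|x\|^2-C_0\le\|x\|$, which bounds $\|x\|$ independently of $R$. For large $R$ we get $\|\nabla F^\tau(x)\|<\gamma$, contradicting (10). This proves (12).

*Arbitrary algorithms.* Fix the algorithm's randomness and a schedule. Let $\Pi_r$ project onto $V_r$. Consider an idealized run whose answers in round $r$ use $\Pi_rQ^\top$ in place of $Q^\top$.

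The spaces $V_r$ increase, so each query $w$ in round $r$ is a function of $Q\Pi_r$. The same holds for the output, with $r=NE$. Given $Q\Pi_r$, the restriction of $Q$ to $V_r^\perp$ is a uniform isometry into $(QV_r)^\perp$. Therefore
$$\mathbb E\big\|(\mathrm{Id}-\Pi_r)Q^\top\rho(w)\big\|^2\le\frac{9R^2\dim\mathcal X}{d-\dim\mathcal X}.$$
There are at most $N^{NE}$ schedules, each with at most $NEI+1$ such points. Take $d$ large. By Markov's inequality and a union bound, with probability at least $0.9$ all these norms are strictly below $\tau/(4N+4)$.

On this event, Lemma B.6 shows that the idealized and true functions agree in a neighborhood of every query. By induction, the two runs coincide for every schedule. If the schedule realizes no play, then $V_{NE}$ is orthogonal to layer $m$. Thus (12) applies to the output.

*Scaling.* Put $L_0=C(1+\lambda/k)$ and $\Delta_0=C\lambda m/k$. Replace $f_i(w)$ by
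$$\frac{\Delta}{\Delta_0}\,f_i\left(w\sqrt{\frac{L\Delta_0}{L_0\Delta}}\right).$$
Assumption 3.1 now holds, and the squared gradient norm at the output is at least
$$\frac{L\Delta\gamma^2}{4L_0\Delta_0}\ge\frac{cL\Delta}{m\lambda(k+\lambda)}.$$
This proves Lemma 4.2. Together with Lemma 4.1, it proves Theorem 4.3 for ERM.

*The AUC instance.* Since $\rho$ is bounded, there is a constant $M$, independent of $Q$, with $M+f_i\ge1$ for all $i$. Give client $i$ one negative example with score zero and one positive example with score $1-\sqrt{M+f_i(w)}$. These scores are Lipschitz and smooth because $\|\nabla f_i\|^2\le2L(M+f_i)$.

For $\psi(a,b)=(1-a+b)^2$, we obtain $f_{ij}=M+f_i$. An AUC query reveals exactly the same information as an ERM query. ∎

### B.5 Proof of Theorem 4.4

Here $k=12$ and every challenge has a single class $\mathcal U_v$. We change only the client terms, so that they fade out once later layers are active.

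Let $\Gamma:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\Sigma_t=\sum_{t'>t}A_{t'}$, and put $\hat a_v=a_v/\sqrt{1+A_t}$ for $v$ in layer $t$. For a small universal $\delta>0$, define
$$\mathcal L_i=\delta\sum_{t<m}\Gamma(\Sigma_t)\,\ell_{t,i},\qquad\ell_{t,i}=\sum_{v\text{ in layer }t:\ i\in\mathcal U_v}\frac N{k|\mathcal U_v|}\,\chi\big(\hat a_v,\langle e_{v,i},x\rangle\big).$$

*Regularity.* Let $b_t=\min\{A_t,1\}$. Lemma B.1 and the chain rule give
$$|\ell_{t,i}|\le b_t,\qquad\|\nabla\ell_{t,i}\|^2\le Cb_t,\qquad|\partial\ell_{t,i}/\partial x_v|\le4a_v.$$
The map $z\mapsto z/\sqrt{1+\|z\|^2}$ and its first two derivatives are bounded. So $\ell_{t,i}$ is $C$-smooth, by the argument used for the AND gate.

The functions $\ell_{t,i}$ for different $t$ use disjoint variables. The indices with $\Sigma_t<2$ form a final segment, on which $\sum_tb_t\le3$. Each $\Gamma(\Sigma_t)$ is $C$-Lipschitz and $C$-smooth, and its derivative in $x_v$ is at most $Ca_v$ in absolute value. The product rule now shows that $\mathcal L_i$ is $C\delta$-smooth and
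$$|\mathcal L_i|\le3\delta,\qquad\|\nabla\mathcal L_i\|\le C\delta,\qquad|\partial\mathcal L_i/\partial x_v|\le C\delta a_v.$$
Choose $\delta$ so that $kC\delta\le3$. Lemma B.4 still holds.

*Gradient bound.* Suppose $A_m<1$ and $\|g\|\le1$, with $g=-k\nabla F^0(x)$. In any layer with $A_t<1$, the term $2\|x^+\|^2$ absorbs the derivative of the client terms. Each child block there satisfies
$$g_b\in\pi_b+x_b^++4x_b^-+\mathcal K_b.\tag{13}$$
Let $t$ be the last layer with $A_t\ge1$. By (13), $\Sigma_t\le\|g\|^2\le1$, so $\Gamma(\Sigma_t)=1$.

Repeat Step 1 of Lemma B.5 for a node $v$ in layer $t$. A faulty entry block now has $\|g_b\|\ge c\delta\hat a_v$. Any other faulty block has $\|g_b\|\ge a_v/11$. If there is no fault, then (5) and (13) give $\|g_b\|\ge a_v/11$ on the child block. Since $\sum_v\hat a_v^2=A_t/(1+A_t)\ge1/2$, we conclude that $\|g\|\ge c$.

*Conclusion.* Shift the new client terms by $-\tau\omega$, as before. Lemma B.6 is unchanged, because $A_t$ and $\hat a_v$ depend only on projections. Inequality (11) still holds, because the new terms have bounded values and gradients. Section B.4 therefore applies with a universal $\gamma>0$, $L_0=C\log N$ and $\Delta_0=CE\log N$.

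Before scaling, client gradients differ by at most a universal constant, since $\rho$ is 1-Lipschitz. Scaling multiplies this difference and the lower bound $\gamma/2$ by the same factor. ∎

## Appendix C: Analysis of Algorithm 1

**Proof of Theorem 5.1.** Within a stage, put $\varepsilon_t=g_t-\nabla F(w_t)$ and $d_t=w_t-w_{t-1}$. We first show that
$$\sum_{t<J}\mathbb E\|\varepsilon_t\|^2\le4L^2\eta^2\sum_{t<J}\mathbb E\|g_t\|^2.\tag{14}$$
This is trivial for $J=1$. Otherwise $8PJ^3\le N$. At most $2PJ^2\le N$ positions are spent under one order, so the algorithm is well defined.

The iterates depend on the orders only through the clients at spent positions. Conditional on those clients, the next pair is uniform among ordered pairs of distinct unspent clients. Its distribution is within total variation $4PJ^2/N\le1/(2J)$ of the uniform distribution on $[N]^2$.

Each sampled gradient difference has norm at most $L\|d_t\|$. Its conditional bias is therefore at most $L\|d_t\|/J$, and its conditional variance is at most $L^2\|d_t\|^2$.

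Split $\varepsilon_t$ into a sum of martingale differences and a sum of biases. Each part has second moment at most $(L^2/J)\sum_{u=1}^t\mathbb E\|d_u\|^2$. For the first part this follows from orthogonality, and for the second from Cauchy–Schwarz. Summing over $t$ proves (14).

Smoothness of $F$ gives
$$F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2-\frac\eta2(1-L\eta)\|g_t\|^2+\frac\eta2\|\varepsilon_t\|^2.$$
Since $4L^2\eta^2=4/9\le1-L\eta$, inequality (14) shows that the last two terms have nonpositive expected sum over each stage. Telescoping over all stages gives
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{6L\Delta}{J\lfloor E/2\rfloor}.$$
Finally, $\lfloor E/2\rfloor\ge E/3$ and $J\ge\frac14\max\{1,N/P\}^{1/3}$. ∎
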